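# How Far Must a Symplectic World Model Look? Receptive Fields of Graph-Hamiltonian Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector field of a graph-local Hamiltonian looks one hop away, while its exact flow generally depends on the whole graph. We ask how many hops a one-step model needs in order to approximate that flow and be exactly symplectic. Splitting edge by edge can require as many hops as the degree of the graph. We show that a number independent of the graph suffices. For quadratic laws and first-order accuracy, the optimal number is four. Four explicit shears work on every graph, and on regular graphs of sufficient degree and girth no symplectic method of radius three exists for almost any law. Order $k$ is attainable with radius $4k$ for quadratic laws, and with radius $O(d^3k^5)$ for smooth laws with $d$ degrees of freedom per node. A second construction, also of graph-independent radius, keeps the energy drift small for superpolynomially many steps.

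## 1. Introduction: A Local Law Needs a Local Rollout

Sunder (2026) proposes graph-local Hamiltonians as world models, together with a verifier that checks the symplecticity and energy drift of each rollout. His experiments use separable laws, for which Verlet is both local and exactly symplectic. His model class is larger, since an edge term may depend on the positions and momenta of both endpoints.

In this larger class, standard methods give up either locality or symplecticity. Runge–Kutta steps such as RK4 are local but not symplectic. The implicit midpoint rule is symplectic, but each output generally depends on the entire graph. This leads to our question: *how many hops must an accurate one-step model see to have symplectic residual exactly zero?*

**Scope and assumptions.** The graph and the law are known, the action is fixed during a step, and the model acts on the original state space. We measure its receptive field, whatever its architecture or running time.

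Several lines of work come close. Splitting and composition give symplectic methods of any order (Yoshida, 1990; Hairer et al., 2006). Polynomial Hamiltonians split into shears (Feng & Wang, 1998), symplectic matrices factor into boundedly many shears (Jin et al., 2020), and products of shears approximate Hamiltonian maps (Berger & Turaev, 2022; Tapley, 2024). These results do not address graph distance. SympGNNs compose graph-local kinetic and potential shears (Varghese et al., 2024). Closest to our setting, Chen et al. (2026) obtain local symplectic steps for nonseparable lattices by cutting them into patches. Block decompositions play a similar role in quantum lattice simulation (Haah et al., 2018). The explicit method of Tao (2016) is local on any graph, but is symplectic on a doubled state space.

*Table 1. Relation to nearby methods.*

| Method | What it provides | What is added here |
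|---|---|---|
| Edge or patch splitting | A radius tied to the degree or lattice geometry | A radius independent of the graph |
| Shear factorizations | Global expressiveness | Control of the receptive field |
| Symplectic graph networks | Particular local architectures | A lower bound for every architecture |
| Extended phase space | Locality with a doubled state | Locality on the original state space |

**Novelty.** To our knowledge, the minimal receptive field has not been studied. We know of no earlier graph-independent upper bound, or of a matching lower bound over all symplectic maps.

**Contributions.**

1. **A sharp constant:** four hops are sufficient and, in the worst case, necessary for quadratic laws, in every node dimension.
2. **Nonlinear laws:** every smooth graph-local law has order-$k$ symplectic integrators whose radius is polynomial in $k$ and independent of the graph.
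3. **The role of node labels:** a model that treats all nodes identically can need a radius proportional to the size of the graph.

## 2. The Symplectic Radius of a Law

Let $G=(V,E)$ be a finite simple graph of maximum degree $\Delta$. Node $i$ has state $x_i=(q_i,p_i)\in\mathbb R^{2d}$. We write $J$ for the canonical symplectic matrix of one node, and also for its block-diagonal extension. A *law* is a Hamiltonian
$$H(x)=\sum_{i\in V}H_i(x_i)+\sum_{ij\in E}H_{ij}(x_i,x_j),$$
and $\Phi_h$ is the time-$h$ flow of $\dot x=J\nabla H$.

A law is *quadratic* if $H=\frac12x^\top Ax$ with $A$ symmetric. It is *smooth* if its node and edge terms are bounded together with all their derivatives. When rollouts stay in a compact set, cutoffs reduce any $C^\infty$ law to this case.

**Definition 2.1 (Radius and order).** An *integrator* is a family $(\Psi_h)_{0<h\le h_0}$ of $C^1$ maps with $D\Psi_h^\top J\,D\Psi_h=J$. It has *radius at most $r$* if its output at node $i$ depends only on the $x_j$ with $\operatorname{dist}(i,j)\le r$. It has *order $k$* if $\Psi_h-\Phi_h$ and its Jacobian are $O(h^{k+1})$, locally uniformly in $x$. We write $r_k(H)$ for the least radius of an order-$k$ integrator.

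Every consistent symplectic method that is $C^3$ in $(h,x)$ up to $h=0$ has order one. The radius of a composition is at most the sum of the radii.

The natural first attempt is to compose the exact flows of the individual terms. Its radius grows with the degree, however the terms are scheduled.

**Proposition 2.2 (Edge splitting).** *Let $G$ be $\Delta$-regular with girth greater than $2\Delta$, and let $H$ be quadratic with invertible edge blocks. Composing the time-$h$ flows of its node and edge terms, in any order, gives radius at least $\Delta$.*

## 3. Four Hops for Quadratic Laws

**Theorem 3.1 (Upper bound).** *Every quadratic law on every graph satisfies $r_k(H)\le4k$. The integrator is a product of four linear shears whose entries are polynomials in $h$.*

The shears are generated by quadratic forms in the variables $q$, $p$, $q+p$ and $q+tp$, respectively. The label $t$ differs from one canonical pair to another.

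Linear growth in $k$ is unavoidable. If two nodes are at distance $k$, the corresponding block of $(JA)^k$ is generically nonzero, so $r_k(H)\ge k$. At order one, the constant four is also optimal.

**Theorem 3.2 (Sharpness).** *Let $G$ be connected, with girth at least $13$, minimum degree at least $d+2$, and*
$$|E|>\tfrac32\,d(d+1)\,|V|.$$
*Let $H$ be a quadratic or smooth law. Suppose that, at some state, the $4d^2|E|$ entries of the mixed Hessian blocks $A_{ij}=\partial_{x_i}\partial_{x_j}H$, one block per edge, are algebraically independent over $\mathbb Q$. Then $r_1(H)\ge4$.*

Regular graphs of any degree $\Delta\ge2$ and arbitrarily large girth exist (Erdős & Sachs, 1963). Algebraic independence holds outside a set of measure zero.

**Corollary 3.3.** *On a connected $\Delta$-regular graph with girth at least $13$ and $\Delta>3d(d+1)$, almost every quadratic law has $r_1(H)=4$.*

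Theorem 3.2 does not assume that the integrator is a product of simple factors, or even continuous in $h$. Its proof follows this chain:

> radius three
> ⇒ identities along paths for the rescaled Jacobian
> ⇒ three Lagrangian subspaces at each node
> ⇒ an algebraic constraint on each edge, with few exceptions
> ⇒ more constraints than node parameters.

For $d=1$ the density hypothesis reads $|E|>3|V|$, and the constant $3$ cannot be lowered.

**Proposition 3.4 (Below the threshold).** *If $d=1$ and $E$ is a union of three forests, then $r_1(H)\le3$ on a nonempty open set of quadratic laws.*

## 4. Bounded Radius for Nonlinear Laws

**Theorem 4.1 (Smooth laws).** *Let $H$ be a smooth law on any graph, and let $k\ge1$.*

*(a) There is an order-$k$ integrator of radius at most*
$$2\cdot3^k(4d+1)\binom{4d+4k+1}{4d}$$
*such that, for every $M>0$, every state $x$ and all integers $0\le T\le h^{-M}$,*
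$$|H(\Psi_h^T(x))-H(x)|\le C_M|V|h^k .$$

*(b) With $D=2d(2k+1)$,*
$$r_k(H)\le16k^2(D+1)\binom{D+2}{2}=O(d^3k^5).$$

*In both parts the one-step error bounds hold uniformly in $x$ in the maximum norm. The constants depend on $d,k,\Delta$ and the bounds on the local terms and their derivatives, but not on $|V|$.*

The basic observation is that bump functions with disjoint supports Poisson-commute. Choose such a family at each node. A Hamiltonian built from products of these bumps along edges conserves every bump, so its flow has radius one whatever the degree. A bounded number of such *layers* approximates any smooth law as the bumps shrink.

Part (a) composes these layers by Yoshida's method. Part (b) repeatedly decomposes the remaining error on finer grids.

Three ideas are borrowed. The shifted grids come from superposition theorems (Kolmogorov, 1957; Ostrand, 1965). Recovering a product by polynomial interpolation is familiar from secure computation (Ben-Or et al., 1988). Correction at increasing frequencies follows Nash (1954).

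## 5. Why Nodes Need Labels

Our constructions give nearby nodes different labels. This cannot be avoided, even when the law itself is homogeneous.

**Proposition 5.1 (Weight sharing).** *On the cycle $\mathbb Z_N$, $N\ge5$, let $d=1$ and $H=\sum_i(q_ip_{i+1}-p_iq_{i+1})$. Every order-one integrator that commutes with the cyclic shift has radius at least $N/4$.*

With labels, four hops suffice for the same law. The proof adapts the determinant obstruction for translation-invariant quantum walks (Meyer, 1996; Gross et al., 2012).

## 6. Limitations and Extensions

**Higher order.** The worst-case radius lies between $k$ and $4k$ for quadratic laws, and between $k$ and $O(d^3k^5)$ for smooth laws. We determine it exactly only for quadratic laws at order one.

**Computation.** Theorem 4.1 is an existence result with large constants. Its grids depend on $h$, and evaluating a layer requires the exact flow of a one-node system. We do not know whether a graph-independent radius is possible for all smooth laws when the integrator must be $C^\infty$ at $h=0$. The long-time energy bound is proved only for the integrator in part (a).

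**Notion of accuracy.** The lower bounds use accuracy of the Jacobian. They do not cover families that approximate the states while their derivatives fail to converge at the stated rate.

## 7. Conclusion

A graph-Hamiltonian world model can be exactly symplectic with a receptive field that does not grow with the graph or its degree. For quadratic laws at first order, the worst-case radius is exactly four, compared with one when symplecticity is not required.

## Impact Statement

This work is theoretical. It bounds the receptive fields of symplectic simulators and does not address whether a learned law is physically correct.

## A. Proof of Theorem 3.1

Say that a matrix has *range $j$* if its blocks vanish between nodes at distance greater than $j$. Index the scalar canonical pairs by $\nu$, choose distinct reals $t_\nu$, and set
$$u^1_\nu=q_\nu,\qquad u^2_\nu=p_\nu,\qquad u^3_\nu=q_\nu+p_\nu,\qquad u^4_\nu=q_\nu+t_\nu p_\nu .$$
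The products $u^l_\nu u^l_{\nu'}$ with $l\le3$ span $q_\nu q_{\nu'}$, $p_\nu p_{\nu'}$ and $q_\nu p_{\nu'}+p_\nu q_{\nu'}$. For $\nu=\nu'$ these span all quadratic forms in that pair. For $\nu\ne\nu'$ the fourth product has unequal coefficients on $q_\nu p_{\nu'}$ and $p_\nu q_{\nu'}$, so the four products span all bilinear forms in the two pairs.

Hence every symmetric $S$ of range $j$ is a sum $S^1+\dots+S^4$, where $S^l$ has range $j$ and is the matrix of a quadratic form in the variables $u^l_\nu$. For fixed $l$ these variables Poisson-commute. The matrix $C$ of any quadratic form in them therefore satisfies $CJC=0$, and $I+JC$ is symplectic with inverse $I-JC$.

We construct
$$\Psi_h=\prod_{l=1}^4(I+JC^l),\qquad C^l=\sum_{j=1}^kh^jC^l_j,$$
where $C^l_j$ is a form of range $j$ in the variables $u^l_\nu$. Start with all coefficients zero. Suppose those below $j$ have been chosen so that
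$$\Psi_h^{-1}e^{hJA}=I+h^jJS+O(h^{j+1}).$$
The left side is symplectic, so $S$ is symmetric. In each of its five factors the coefficient of $h^i$ has range $i$, so $S$ has range $j$. Setting $C^l_j=S^l$ changes $\Psi_h$ by $h^jJS+O(h^{j+1})$ and cancels this error.

After $k$ steps the method has order $k$, and each of its four factors has range $k$. ∎

## B. Proof of Theorem 3.2

Suppose that an order-one integrator has radius at most three. Its Jacobian at the given state is a symplectic matrix of range three satisfying
$$U=I+hB+O(h^2),\qquad B=J\nabla^2H.$$
On each edge, $B_{ij}=JA_{ij}$ is invertible by algebraic independence.

For matrices with $2d$ columns, write $[\xi,\eta]=\xi J\eta^\top$. Since $U$ and $U^\top$ are symplectic, for $i\ne j$ we have
$$\sum_z[U_{iz},U_{jz}]=0,\qquad \sum_zU_{zi}^\top JU_{zj}=0.\tag{1}$$
We label the consecutive nodes of a path $0,1,2,\dots$. By the girth assumption, a path with at most six edges is the unique geodesic between its ends. On a six-edge path, only the midpoint contributes to the second sum in (1), so
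$$U_{30}^\top JU_{36}=0.\tag{2}$$

### B.1. Counting

Put $c=d(d+1)/2$. During the proof we name some real numbers as *parameters* and *discard* some edges. Each parameter and each discarded edge costs one unit. An edge is *constrained* if the entries of its block $A_{ij}$ satisfy a nonzero polynomial over the field generated by the parameters.

**Lemma B.1.** *If every edge is discarded or constrained, the total cost is at least $|E|$.*

*Proof.* Suppose there are $g$ parameters and $t$ discarded edges. The field generated by the parameters and all edge blocks has transcendence degree at most $g+4d^2|E|-(|E|-t)$. By hypothesis this degree is at least $4d^2|E|$. ∎

**Lemma B.2.** *Suppose the edges at a node carry pairwise $J$-orthogonal subspaces of $\mathbb R^{2d}$. At total cost at most $c$, we can discard at most $d$ of these edges and name parameters defining a Lagrangian subspace that contains the remaining subspaces.*

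*Proof.* Discard the edges whose subspaces are not isotropic, say $b$ of them. Each such subspace contains a symplectic plane, and these planes are mutually $J$-orthogonal. Thus $b\le d$. The sum $W$ of the remaining subspaces is isotropic and $J$-orthogonal to the planes, so $\dim W\le d-b$.

Choose a Lagrangian containing $W$. After replacing some pairs $(q_\nu,p_\nu)$ by $(p_\nu,-q_\nu)$, it is the graph of a symmetric $d\times d$ matrix. The symmetric matrices whose graphs contain $W$ form an affine space of dimension at least $b(b+1)/2\ge b$. One of them therefore has $b$ of its $c$ upper-triangular entries equal to zero. Name the other $c-b$ entries. ∎

We will discard or constrain every edge at cost at most $3c|V|<|E|$, contradicting Lemma B.1.

### B.2. Blocks at distance three are $O(h^3)$

Let $\rho(h)$ be the largest norm of a block of $U$ at distance three. Suppose that $\rho/h^3\to\infty$ along a sequence $h\to0$. On a subsequence, $U_{ij}/\rho\to Z_{ij}$ for all pairs at distance three, and some limit is nonzero.

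Apply the first identity in (1) to the ends of a three-edge path. The terms with $z\notin\{0,3\}$ are $O(h^3)$, so
$$JZ_{30}^\top=-Z_{03}J.$$
On a four-edge path, the terms with $z\notin\{1,3\}$ are $O(h^4)=o(h\rho)$. Hence $B_{01}JZ_{41}^\top+Z_{03}JB_{43}^\top=0$. Combining the two identities gives
$$\operatorname{im}Z_{03}=B_{01}\operatorname{im}Z_{14}.\tag{3}$$
So the property $Z\ne0$ is preserved when a three-edge path is reversed, or slid one step in either direction.

Call a directed edge *live* if $Z\ne0$ on every three-edge path starting with it. Sliding a path with $Z\ne0$ forward twice shows that its last edge is live. If $uv$ is live, sliding forward once shows that every $vw$ with $w\ne u$ is live. Sliding backward twice and reversing shows that $vu$ is live. By connectedness, all $Z_{ij}$ are nonzero.

Assign to each edge at $v$ the span of the columns of those $Z_{vw}$ whose path starts with that edge. By (2), Lemma B.2 applies and gives Lagrangians $\Lambda_v$ at total cost at most $c|V|$.

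Let $01$ be an undiscarded edge. Node $1$ has degree at least $d+2$, so it has an edge $12$, with $2\ne0$, that it did not discard. Extend to a path $0,\dots,4$. Then (3) gives $\Lambda_0\cap B_{01}\Lambda_1\ne\{0\}$. This is a nontrivial determinantal condition on $A_{01}$, so the edge is constrained. Lemma B.1 gives $|E|\le c|V|$, which is false.

Thus $\rho=O(h^3)$. We now restart the count, with no parameters and no discarded edges. Along a sequence $h\to0$, all the limits
$$Y_{ij}=\lim h^{-\operatorname{dist}(i,j)}U_{ij}$$
exist. They satisfy $Y_{ii}=I$, $Y_{ij}=B_{ij}$ on edges, and $Y_{ij}=0$ beyond distance three. In (1), nodes off the geodesic contribute higher powers of $h$. Therefore every path with $1\le s\le6$ edges satisfies
$$\sum_{t=0}^s[Y_{0t},Y_{st}]=0.\tag{4}$$

### B.3. Three Lagrangians at each node

**The first.** Apply (2) and Lemma B.2 to the columns of the blocks $Y_{vw}$ at distance three, as above. Let $\mu_v$ be a $d\times2d$ matrix of rank $d$, defined over the parameters, whose kernel is the resulting Lagrangian. From now on, paths use only edges that have not been removed. On such paths $\mu_0Y_{03}=0$.

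Write $\zeta_{01}=\mu_0B_{01}$ and $\eta_{02}=\mu_0Y_{02}$. Multiply (4) by $\mu_0$ on the left and by $\mu_s^\top$ on the right. For $s=4,3,2$ this gives
$$[\eta_{02},\eta_{42}]=0,\tag{5}$$
$$[\zeta_{01},\eta_{31}]+[\eta_{02},\zeta_{32}]=0,\tag{6}$$
$$[\mu_0,\eta_{20}]+[\zeta_{01},\zeta_{21}]+[\eta_{02},\mu_2]=0.\tag{7}$$

**The second.** Assign to each remaining edge at $v$ the span of the rows of those $\eta_{wv}$ whose path ends with that edge. By (5), Lemma B.2 applies again. Let the rows of the $d\times2d$ matrix $\ell_v$ span the resulting Lagrangian, and choose a $d\times 2d$ matrix $n_v$ with $[n_v,n_v]=0$ and $[n_v,\ell_v]=I$. Both can be defined over the parameters. On the remaining graph we can now write, with $d\times d$ coefficients,
$$\eta_{02}=a_{02}\ell_2,\qquad \zeta_{01}=\alpha_{01}n_1+\beta_{01}\ell_1,\qquad \mu_v=\kappa_vn_v+\pi_v\ell_v .$$

Here $\alpha_{01}=\mu_0JA_{01}J\ell_1^\top$. An edge for which $\alpha_{01}$ or $\alpha_{10}$ is singular is therefore constrained, and we remove it at no cost.

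Next, repeatedly delete any node of degree at most $c$, discarding its edges. This costs at most $c$ per deleted node. Call the resulting graph, which may be empty, the *core*.

**The third.** On a three-edge path in the core, (6) reads
$$\alpha_{01}^{-1}a_{02}=(\alpha_{32}^{-1}a_{31})^\top .$$
The left side does not involve node $3$, and the right side does not involve node $0$. Every core node has degree at least two. So there are matrices $K_{12}=K_{21}^\top$, depending only on the directed middle edge, such that $a_{02}=\alpha_{01}K_{12}$.

Substituting into (7) gives
$$(\kappa_0K_{01}-\beta_{01})\,\alpha_{21}^\top=\alpha_{01}\,(\kappa_2K_{21}-\beta_{21})^\top .$$
Thus the matrices $\Gamma_{i1}=\alpha_{i1}^{-1}(\kappa_iK_{i1}-\beta_{i1})$ satisfy $\Gamma_{i1}=\Gamma_{j1}^\top$ for distinct core neighbors $i,j$ of node $1$. If $d=1$ they are scalars. If $d\ge2$ there are at least three such neighbors. In either case they all equal a single symmetric matrix $\gamma_1$.

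Name the entries of $\gamma_v$, at cost $c$ per core node, and replace $n_v$ by $n_v-\gamma_v\ell_v$. This preserves $[n_v,n_v]=0$ and $[n_v,\ell_v]=I$, and leaves $a,\alpha,\kappa,K$ unchanged. With $\beta$ and $\pi$ now referring to the new basis, every core edge satisfies
$$\beta_{01}=\kappa_0K_{01}.\tag{8}$$
The total cost is at most $3c|V|$. It remains to show that every core edge is constrained.

### B.4. The edge constraint

Fix a core edge $01$ and put $M=JA_{01}J$. Then $\beta_{01}=-\mu_0Mn_1^\top$ and $\beta_{10}^\top=-n_0M\mu_1^\top$. By (8) and $K_{01}=K_{10}^\top$, we have $\beta_{01}\kappa_1^\top=\kappa_0\beta_{10}^\top$. Expanding $\mu_0$ and $\mu_1$ gives
$$\pi_0\,(\ell_0Mn_1^\top)\,\kappa_1^\top=\kappa_0\,(n_0M\ell_1^\top)\,\pi_1^\top .\tag{9}$$

We first show that $\pi_v\neq0$ at every core node. If $\pi_0=0$, then (9) says $\alpha_{01}\pi_1^\top=0$, so $\pi_1=0$. Hence $\pi$ vanishes along some core path $0,\dots,5$. Define
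$$\phi_t=[n_t,Y_{5t}]+K_{t,t+1}[\ell_{t+1},Y_{5,t+1}]\quad(0\le t\le4),\qquad \phi_5=[n_5,I].$$
Apply (4) to the path $t,\dots,5$ and multiply on the left by $\mu_t=\kappa_tn_t$. Using (8) and $a_{t,t+2}=\alpha_{t,t+1}K_{t+1,t+2}$, we obtain
$$\kappa_t\phi_t+\alpha_{t,t+1}\phi_{t+1}=0\qquad(0\le t\le4).$$
Now $\phi_0=0$, because $Y_{50}=Y_{51}=0$. Since the $\alpha$'s are invertible, $\phi_5=0$. But $\phi_5=n_5J\ne0$, a contradiction.

Return to the core edge $01$. If $\kappa_0$ is singular, (8) gives $\det(\mu_0Mn_1^\top)=0$. This is a nontrivial condition on $A_{01}$, since $\mu_0$ and $n_1$ have rank $d$.

Suppose instead that $\kappa_0$ is invertible. The four blocks $n_0Mn_1^\top$, $n_0M\ell_1^\top$, $\ell_0Mn_1^\top$ and $\ell_0M\ell_1^\top$ are linear coordinates for $A_{01}$. Since $\pi_1\neq0$, the right side of (9) is a nonzero linear function of the second block. The left side does not involve that block. So (9) is a nontrivial condition with coefficients in the parameter field.

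Every edge is now discarded or constrained. Lemma B.1 gives $|E|\le3c|V|$, contrary to the hypothesis. ∎

## C. Proof of Theorem 4.1

Take $0<h\le1$, and write $\exp F$ for the time-one flow of a Hamiltonian $F$. Constants are independent of $h$ and $|V|$.

### C.1. Types and compositions

Let $\lambda=\lambda(h)\ge1$. A function $F_S$ of the states in a connected node set $S$ has *type $(a,\lambda)$* if
$$|\partial^\alpha F_S|\le C_\alpha h^a\lambda^{|\alpha|-2}\quad\text{for every multi-index }\alpha .$$
We call $a$ its *exponent*. A sum $F=\sum_SF_S$ over connected sets of bounded size has this type if all its terms do. Each node lies in boundedly many such sets.

By the Leibniz rule, the Poisson bracket of terms of types $(a,\lambda)$ and $(b,\lambda)$ has type $(a+b,\lambda)$. It vanishes unless their node sets meet.

**Lemma C.1.** *Let a fixed number of sums have type $(a,\lambda)$, with $a>0$. Let $Z_N$ be the Baker–Campbell–Hausdorff (BCH) series of the composition of their time-one flows, truncated after brackets of length $N$. The composition differs from $\exp Z_N$ by $O(h^{a(N+1)})$ in $C^1$. Also, adding a sum of type $(b,\lambda)$, $b\ge a$, to one of type $(a,\lambda)$ changes its time-one flow by $O(h^b)$ in $C^1$.*

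*Proof.* In the coordinates $y=\lambda x$, each vector field has the form $\tau X$, where $\tau=h^a$ and $X$ is bounded with all its derivatives in the maximum norm. By the BCH formula (Hairer et al., 2006, Chapter III), the two maps have the same Taylor expansion in $\tau$ through order $N$. The Taylor remainders and their $y$-derivatives are $O(\tau^{N+1})$. The second claim follows from Gronwall's inequality for the flow and its variational equation. Returning to $x$ divides state errors by $\lambda\geq 1$ and leaves Jacobian errors unchanged. ∎

### C.2. Decomposition into layers

**Lemma C.2.** *Fix integers $n\ge2$, $m\ge3$ and a real $\gamma>0$. Put*
$$D=2dn,\qquad L=(D+1)\binom{D+m-1}{D},\qquad \lambda'=h^{-\gamma}\lambda .$$
*For each connected $S$ with $|S|\le n$, let $F_S$ have type $(a_S,\lambda)$. Then $F_S=F_S^0+F_S^1+\dots+F_S^L$, where:*

1. *$F_S^0$ has type $(a_S+(m-2)\gamma,\lambda')$;*
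2. *for $l\ge1$, $F_S^l$ has type $(a_S-2\gamma,\lambda')$;*
3. *for $l\ge1$, the flow of the layer $F^l=\sum_SF_S^l$ has radius at most $n-1$ at all times.*

*Proof.* Put $\varepsilon=h^\gamma$ and $f(y)=h^{-a_S}\lambda^2F_S(y/\lambda)$, which is bounded with all its derivatives. For items 1 and 2 it suffices to write $f=f^0+\sum_{l\ge1}f^l$ with
$$|\partial^\alpha f^0|\le C_\alpha\varepsilon^{m-|\alpha|},\qquad |\partial^\alpha f^l|\le C_\alpha\varepsilon^{-|\alpha|}.\tag{10}$$

*A signed partition of unity.* Choose a smooth $1$-periodic function $\sigma$ that, for each $b=1,\dots,D+1$, equals $b$ near some point $\theta_b$. The points $\varepsilon(\theta_b+\mathbb Z)$ in each coordinate cut $\mathbb R^{2d}$ into cubes. For such a cube $Q$, define
$$W_{b,Q}(y)=\mathbf 1_Q(y)\prod_{\nu=1}^{2d}\Bigl(1-\frac{\sigma(y^\nu/\varepsilon)}{b}\Bigr).$$
This function vanishes near $\partial Q$. It is therefore smooth, and its derivatives of order $j$ are $O(\varepsilon^{-j})$. For a tuple of cubes $\mathbf Q=(Q_i)_{i\in S}$, put $W_{b,\mathbf Q}=\prod_{i\in S}W_{b,Q_i}(y_i)$.

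Let $\omega_b$ be the Lagrange weights for which $P(0)=\sum_b\omega_bP(1/b)$ whenever $\deg P\le D$. Applying this to $P(z)=\prod_{i\in S}\prod_\nu\bigl(1-z\sigma(y_i^\nu/\varepsilon)\bigr)$ gives
$$\sum_b\omega_b\sum_{\mathbf Q}W_{b,\mathbf Q}=1.\tag{11}$$

*Labels.* Color the nodes so that distinct nodes within distance $n-1$ have different colors. The number of colors can be bounded in terms of $\Delta$ and $n$. For $1\le j\le\binom{D+m-1}{D}$, choose vectors $\tau_i^j\in\mathbb R^{2d}$ that depend only on $j$ and the color of $i$. Write $\tau_S^j=(\tau_i^j)_{i\in S}$.

We require the matrix $\bigl((\tau_S^j)^\alpha\bigr)_{|\alpha|<m,\,j}$ to have full row rank for every $S$. A generic choice achieves this, because the colors within $S$ are distinct and monomials are linearly independent. Only boundedly many such matrices occur, so their right inverses are uniformly bounded.

*Local approximation.* Let $z=(z_{Q_i})_{i\in S}$ be the center of $\mathbf Q$. By the rank condition, there are bounded coefficients $\xi_{b,\mathbf Q,j}$ such that
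$$g_{b,\mathbf Q}(y)=\sum_j\xi_{b,\mathbf Q,j}\,e^{\langle\tau_S^j,\,y-z\rangle}$$
agrees with $f$ through order $m-1$ at $z$. On $\mathbf Q$ we then have $|\partial^\alpha(f-g_{b,\mathbf Q})|\le C_\alpha\varepsilon^{m-|\alpha|}$. This follows from Taylor's theorem when $|\alpha|<m$, and from boundedness otherwise.

Index the layers by $l=(b,j)$, and set
$$u^l_{i,Q}=W_{b,Q}(y_i)\,e^{\langle\tau_i^j,\,y_i-z_Q\rangle},\qquad f^l=\omega_b\sum_{\mathbf Q}\xi_{b,\mathbf Q,j}\prod_{i\in S}u^l_{i,Q_i}.$$
By (11), the remainder is
$$f^0=\sum_b\omega_b\sum_{\mathbf Q}W_{b,\mathbf Q}\,(f-g_{b,\mathbf Q}).$$
For fixed $b$ the summands have disjoint supports, so the Leibniz rule gives (10).

*Radius.* Fix $l\ge1$. Any two distinct functions $u^l_{i,Q}$ either belong to different nodes or have disjoint supports. They therefore Poisson-commute, and the flow of $F^l$ conserves all of them.

The equation for $\dot x_i$ involves other nodes only through these conserved quantities, and only through nodes within distance $n-1$. Thus $x_i(t)$ solves a one-node differential equation determined by the initial states within that distance. ∎

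### C.3. Proof of part (a)

Apply Lemma C.2 to $hH$, which has type $(1,1)$, with $n=2$, $\gamma=1/4$ and $m=4k+2$. With $\lambda'=h^{-1/4}$, we obtain $L=(4d+1)\binom{4d+4k+1}{4d}$ layers of type $(1/2,\lambda')$ and a remainder of type $(k+1,\lambda')$.

Let $\Psi_h$ be the Strang splitting of the layers, raised to order $2k+2$ by $k$ applications of the triple jump of Yoshida (1990). It is a composition of at most $2\cdot3^kL$ flows of radius at most one. Its BCH series is $\sum_{l\ge1}F^l$ plus brackets of length at least $2k+3$. Hence, for every $N$, the difference $Z_N-hH$ has type $(k+1,\lambda')$. Lemma C.1 with $N\ge2k+1$ shows that $\Psi_h$ has order $k$.

For the energy bound, note that $|Z_N-hH|\le C|V|h^{k+1}$ and that $Z_N$ is $C|V|$-Lipschitz in the maximum norm. The map $\exp Z_N$ conserves $Z_N$. By Lemma C.1, one step of $\Psi_h$ therefore changes $Z_N$ by at most $C|V|h^{(N+1)/2}$. It follows that
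$$|H(\Psi_h^T(x))-H(x)|\le C|V|\bigl(h^k+Th^{(N-1)/2}\bigr).$$
Take $N\ge2(M+k)+1$. ∎

### C.4. Proof of part (b)

Use Lemma C.2 with $n=2k+1$, $m=3$ and $\gamma=1/8$, so that $L=(D+1)\binom{D+2}{2}$. Put
$$\lambda_s=h^{-s/8},\qquad a(s,S)=\max\{1+s/8,\ |S|/2\}.$$
We construct symplectic maps $P_s$ of radius at most $2kL$, and Hamiltonians $R_s$, such that
$$\Phi_h=\exp R_s\circ P_{s-1}\circ\dots\circ P_0+O(h^{k+1})\quad\text{in }C^1.\tag{12}$$
Here $R_s$ is a sum over connected sets with $|S|\le n$, and its term on $S$ has type $(a(s,S),\lambda_s)$. For $s=0$, take $R_0=hH$.

Given $R_s$, decompose it as $F^0+F^1+\dots+F^L$ and set $P_s=\exp F^1\circ\dots\circ\exp F^L$. Measure all exponents at frequency $\lambda_{s+1}$. Each piece $F^l_S$, $0\le l\le L$, has exponent at least $a(s,S)-1/4\ge3/4$.

By Lemma C.1, $\exp R_s\circ P_s^{-1}=\exp Z+O(h^{k+1})$ in $C^1$, where $Z$ is a sufficiently long BCH truncation. The linear part of $Z$ is $F^0$, whose term on $S$ has exponent at least
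$$a(s,S)+1/8\ge a(s+1,S).$$

Every other term of $Z$ is a multiple of an iterated bracket of $t\ge2$ pieces, on sets $S_1,\dots,S_t$. If it is nonzero, the union $S$ of these sets is connected and $|S|\le\sum_j|S_j|-(t-1)$. Its exponent is thus at least
$$\sum_j\Bigl(\frac{|S_j|}2-\frac14\Bigr)\ge\frac{|S|}2+\frac{t-2}4\ge\frac{|S|}2 .$$
The exponent is also at least $2(3/4+s/8)\ge1+(s+1)/8$. So the term of $Z$ on every set $S$ has type $(a(s+1,S),\lambda_{s+1})$.

Terms with $|S|>n$ have exponent at least $k+1$. Delete them to obtain $R_{s+1}$. By Lemma C.1,
$$\exp R_s\circ P_s^{-1}=\exp R_{s+1}+O(h^{k+1})\quad\text{in }C^1.$$
The maps $P_j$ have bounded Jacobians, so composing on the right with $P_s\circ\dots\circ P_0$ proves (12) for $s+1$.

At $s=8k$ every exponent is at least $k+1$, so $\exp R_{8k}=\mathrm{id}+O(h^{k+1})$ in $C^1$. Hence $\Psi_h=P_{8k-1}\circ\dots\circ P_0$ has order $k$ and radius at most $16k^2L$. ∎

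## D. Proofs of the Propositions

**Proposition 2.2.** Every ordering of the edges of a graph contains an increasing trail with at least $2|E|/|V|$ edges (Graham & Kleitman, 1973). Order the edges as their flows are applied, and take such a trail with $\Delta$ edges. By the girth assumption it is the unique geodesic between its ends. In the block of the composition that maps its first node to its last, the coefficient of $h^\Delta$ is the product of the matrices $JA_{ij}$ along the trail. This product is nonzero. ∎

**Proposition 3.4.** Partition $E$ into forests $E_1,E_2,E_3$. Consider edge terms of the form
$$H_{ij}=\sum_{l=1}^3c_{ij}^l\,(q_i+t_i^lp_i)(q_j+t_j^lp_j).$$
For fixed $l$, the sum over edges generates a shear of radius one. Composing the three shears with the exact node flows gives an order-one integrator of radius at most three.

It remains to show that the map from $(c,t)$ to the edge blocks is a submersion at some point. Take $t_i^l=l$, and let $c^l$ be the indicator of $E_l$. Varying $c$ produces all symmetric $2\times2$ blocks. Modulo symmetric blocks, varying $t$ changes the block of $ij\in E_l$ by $\dot t_j^l-\dot t_i^l$. These differences can be prescribed freely on a forest, so the derivative is onto. ∎

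To see that this makes the constant $3$ optimal, take a $7$-regular graph of girth $g\ge13$. Choose a minimal subgraph with at least two nodes and $|E|\ge3|V|-3$. Equality holds by minimality, and every subgraph on $v\geq 1$ nodes has at most $3v-3$ edges. By Nash-Williams (1964), it is a union of three edge-disjoint spanning trees. It is thus connected with minimum degree at least three, and $|E|/|V|\to3$ as $g\to\infty$.

**Proposition 5.1.** Suppose the radius is at most $r$, where $1\le r<N/4$. The Jacobian at the origin is block circulant. Its symbol $U(z)=\sum_{|j|\le r}U_jz^j$ satisfies $U(z)JU(z^{-1})^\top=J$ at all $N$th roots of unity. Since $N>4r$, this holds identically.

Thus $\det U(z)$ is an invertible Laurent polynomial, and hence a monomial. However, the law gives $\dot x_i=x_{i-1}-x_{i+1}$. First-order accuracy therefore forces, coefficient by coefficient,
$$\det U(z)=1+2h(z^{-1}-z)+O(h^2).$$
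For small $h>0$ this is not a monomial. ∎
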